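# Consistency and the Resolution Complexity of Random Constraint Satisfaction Models: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao and Culberson (2007) proved that a random binary CSP with a fixed domain, $n$ variables and $cn$ constraints almost surely has exponential resolution complexity, provided that the model generates only strongly 3-consistent instances or only weakly 4-consistent instances. We give one short proof of both statements, for every constant $c>0$ and every constraint tightness.

The proof quotes no result from proof complexity or random graph theory. A degree count based on $\frac12+\frac13<1$ replaces the analysis of boundaries, pendant paths and cycle components. A greedy choice of literals then bounds the length of a refutation directly.

## 1. Introduction

A random constraint satisfaction problem (CSP) with tight constraints can be easy to refute, because a few of its constraints may already contradict each other. Gao and Culberson (2007) showed that building local consistency into the model removes this weakness. If a binary model with a fixed domain and constant constraint density always generates strongly 3-consistent instances, or always generates weakly 4-consistent ones, then its resolution complexity is almost surely exponential.

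Their proof rests on three earlier works. The size–width relation of Ben-Sasson and Wigderson (2001) reduces the problem to finding a wide clause. The framework of Mitchell (2002) reduces this to two estimates, one on the size of unsatisfiable sub-instances and one on the boundaries of medium-sized sub-instances. For weak 4-consistency, these estimates need two graph lemmas of Molloy and Salavatipour (2003), together with a bound on the number of short cycles in a random graph. Strong 3-consistency receives a separate argument.

Later research has mainly sought generality. Chan and Molloy (2008) obtained a dichotomy for the resolution complexity of random CSPs, using a closure operation on constraints. Atserias and Dalmau (2022) and Chan and Ng (2025) proved linear lower bounds on the level of the local consistency algorithm, under conditions saying that paths of constraints do not restrict their end values. Conneryd, Ghannane, and Pang (2026) reproved some results of Chan and Ng by polynomial ideal reduction. A bound on level or degree still needs a further theorem to become a bound on proof length.

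In this paper, we prove both theorems of Gao and Culberson from the definitions. The argument is simpler in three respects.

1. One degree count (Lemma A.1) replaces both estimates, under both consistency assumptions. It needs no pendant-path lemmas and no separate treatment of cycles.
2. One union bound (Lemma A.5) supplies everything we need about the random graph.
3. We count the clauses of the given refutation. There is no clause complexity measure, no boundary, and no recursive construction of a narrow refutation.

Several of the ideas have earlier sources, which we identify in Section 3.2. Section 2 defines the models, Section 3 states the results, and Appendix A contains the complete proofs.

## 2. Random Models for CSPs

A binary CSP instance has a set $V$ of $n$ variables, a domain $D$ of size $d$, and $m$ constraints on distinct pairs of variables. Each constraint forbids some pairs of values, called its *nogoods*. The constrained pairs of variables are the edges of the *constraint graph* $G$. For $S\subseteq V$, we write $G[S]$ for the induced subgraph and $E(S)$ for its number of edges. An *assignment* is a map $V\to D$. It *solves* $S$ if it satisfies every constraint with both variables in $S$.

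**Definition 2.1. ($\mathcal B^{d,t}_{n,m}[\mathcal L]$, Gao & Culberson, 2007)** *Let $\mathcal L$ be a family of subsets of $D\times D$. An instance is generated in two steps.*

1. *Draw $G=G(n,m)$ uniformly among the graphs on $V$ with $m$ edges.*
2. *Independently for each edge, draw $L\in\mathcal L$ at random, and take as nogoods a uniformly random $t$-element subset of $(D\times D)\setminus L$.*

We keep $d$, the tightness $t$, the family $\mathcal L$ and the density $c=m/n$ fixed. *Almost surely* means with probability tending to 1 as $n\to\infty$.

An instance is *$k$-consistent* if any values for $k-1$ variables that satisfy the constraints among them can be extended consistently to any further variable. It is *arc-consistent* if this holds for all $k\le2$, and *strongly 3-consistent* if it holds for all $k\le3$. As in the work of Gao and Culberson, a model has a consistency property when every instance it can generate has that property. We assume $d\ge2$, since an arc-consistent instance with $d=1$ has no nogoods.

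## 3. Consistency and Resolution Complexity

The CNF encoding of an instance has a Boolean variable $x{:}a$ for each $x\in V$ and $a\in D$. Its clauses, which we call *axioms*, are

1. $\bigvee_{a\in D}x{:}a$, for each $x\in V$; and
2. $\overline{x{:}a}\vee\overline{y{:}b}$, for each nogood $(a,b)$ of a constraint on $(x,y)$.

We regard clauses as sets of literals. A *resolution refutation* is a sequence of clauses that ends with the empty clause. Each clause is an axiom, or is obtained as $A\cup B$ from earlier clauses $A\cup\{z\}$ and $B\cup\{\bar z\}$, in which case $z$ is its *pivot*. The *resolution complexity* of an instance is the least number of clauses in a refutation of its encoding. It is infinite if the instance is satisfiable.

The next two theorems contain Theorems 3.1 and 3.2 of Gao and Culberson (2007).

**Theorem 3.1.** *For every $c>0$ there is a $\gamma>0$ with the following property. If $m=cn$ and $\mathcal B^{d,t}_{n,m}[\mathcal L]$ is strongly 3-consistent, then its resolution complexity is almost surely at least $\exp(\gamma n/d)$.*

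*Proof.* Given in Appendix A.2. □

**Definition 3.1. (Gao & Culberson, 2007)** *An instance is **weakly 4-consistent** when*

1. *it is arc-consistent;*
2. *it has no forcer, meaning that in no constraint is a value compatible with exactly one value of the other variable; and*
3. *on every path of three constraints through four distinct variables, any values of the two end variables extend to values satisfying those three constraints.*

**Theorem 3.2.** *The conclusion of Theorem 3.1 also holds if $m=cn$ and $\mathcal B^{d,t}_{n,m}[\mathcal L]$ is weakly 4-consistent. It is enough that all its instances satisfy conditions 1 and 3 of Definition 3.1.*

*Proof.* Given in Appendix A.2. □

### 3.1 Repairable Instances

Both consistency assumptions are used only through the following property.

**Definition 3.2.** *A set $X\subseteq S$ is **light in $S$** if it consists of one vertex of degree at most 1 in $G[S]$, or of two adjacent vertices of degree 2 in $G[S]$. An instance is **repairable** if, whenever $X$ is light in $S$, every assignment that solves $S\setminus X$ can be made to solve $S$ by changing only its values on $X$.*

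**Theorem 3.3.** *Consider a repairable instance with $n$ variables and domain size $d\ge 2$. Let $w\ge d$ be an integer such that $E(S)\le\frac{11}{10}|S|$ whenever $|S|\le72w$. Then the resolution complexity of the instance is at least $\exp\big(w^2/(2dn)\big)$.*

*Proof.* Given in Appendix A.1. □

The idea is as follows. Take a minimal set $S$ of variables whose constraints contradict a set $T$ of literals. Every light set in $S$ must contain a variable mentioned by $T$. In a sparse graph, this forces $|S|\le12|T|$. Thus, when two small contradictions are merged, the result shrinks back to a small one.

It follows that a short set of literals with no small contradiction can be extended to any Boolean variable and still have none. Using this, we show that such a set always leaves some wide clause of the refutation unsatisfied. But if the refutation were short, $w$ greedily chosen literals would eliminate all its wide clauses.

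### 3.2 Relation to Earlier Arguments

Removing low-degree variables and short paths from a minimal sub-instance is the idea behind the boundaries of Mitchell (2002) and Molloy and Salavatipour (2003). Our count is a rooted version of a standard discharging fact: a graph of average degree below $12/5$ has a vertex of degree at most 1 or two adjacent vertices of degree 2 (see Cranston & West, 2017). The union bound for sparseness is also standard.

The closest precedent for Lemma A.2 is the work of Atserias and Dalmau (2022), who use partial assignments compatible with every small sub-instance. The extension property is the one in their game characterization of resolution width (Atserias & Dalmau, 2008).

Choosing a literal that occurs in many wide clauses goes back to Clegg, Edmonds, and Impagliazzo (1996) and Ben-Sasson and Wigderson (2001). We measure width by counting only the literals that can safely be made true, so a single sequence of choices replaces the double induction of the size–width proof.

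Finally, the path conditions of Chan and Molloy (2008) and Chan and Ng (2025) make no mention of forcers, so we claim no priority for dropping that assumption. The contribution of this paper is the shorter proof.

## 4. Conclusions and Future Directions

For binary models with a fixed domain and constant density, strong 3-consistency and weak 4-consistency give exponential resolution complexity for the same reason. Each allows an assignment to be repaired on a light set, and sparse graphs have many light sets. Theorem 3.3 is deterministic, so it applies to any other generator of repairable instances whose graphs meet its sparseness condition.

We have not tried to optimize $\gamma$. It would be interesting to find its correct dependence on $c$, and to see whether an equally short count covers the exponential side of the dichotomy of Chan and Molloy for constraints of higher arity.

## Appendix A: Proofs of the Theorems

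### A.1 Proof of Theorem 3.3

Fix an instance and an integer $w$ as in the theorem. An assignment $\sigma$ makes the Boolean variable $x{:}a$ true exactly when $\sigma(x)=a$. For a set $T$ of literals, $\neg T$ denotes the set of their negations.

**Definition A.1.** *A set $S\subseteq V$ **blocks** $T$ if no assignment both solves $S$ and makes every literal of $T$ true. The set $T$ is **viable** if no set of at most $36w$ variables blocks it.*

Subsets of a viable set are viable, and a viable set never contains a literal together with its negation. If $C$ is an axiom, then $\neg C$ is not viable, because the one or two CSP variables of $C$ block it.

**Lemma A.1.** *If a set of at most $72w$ variables blocks $T$, then so does a set of at most $12|T|$ variables.*

*Proof.* Let $S$ be a minimal subset of the given set that blocks $T$. Let $F$ consist of the variables of $S$ that no literal of $T$ mentions.

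No $X\subseteq F$ is light in $S$. Otherwise, by minimality, some assignment solves $S\setminus X$ and makes $T$ true. Repairing it on $X$ gives an assignment that solves $S$ and still makes $T$ true, a contradiction.

Hence in $G[S]$ all vertices of $F$ have degree at least 2, and no two of those with degree 2 are adjacent. Let each vertex of $F$ divide one unit of weight equally among its edges in $G[S]$. Every edge receives at most $\frac12+\frac13=\frac56$. Therefore
$$
|S|-|T|\;\le\;|F|\;\le\;\tfrac56E(S)\;\le\;\tfrac{11}{12}|S|,
$$
which gives $|S|\le12|T|$. □

**Lemma A.2.** *The empty set of literals is viable. If $T$ is viable, $|T|\le3w$, and $z$ is a Boolean variable, then $T\cup\{z\}$ or $T\cup\{\bar z\}$ is viable.*

*Proof.* If $T=\emptyset$ were not viable, then by Lemma A.1 it would be blocked by $S=\emptyset$. This is impossible, since every assignment solves $\emptyset$.

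Now suppose that sets of at most $36w$ variables block $T\cup\{z\}$ and $T\cup\{\bar z\}$, respectively. Their union blocks $T$. By Lemma A.1, so does a set of at most $12|T|\le36w$ variables, and $T$ is not viable. □

Fix a resolution refutation with $R$ clauses.

**Definition A.2.** *Let $T$ be viable. A literal $\ell$ is **live** for $T$ if $T\cup\{\ell\}$ is viable. Write $C_T$ for the set of live literals of a clause $C$. Let $W(T)$ be the set of clauses $C$ in the refutation with $C\cap T=\emptyset$ and $|C_T|\ge w$.*

**Lemma A.3.** *If $T$ is viable and $|T|\le w$, then $W(T)\neq\emptyset$.*

*Proof.* Let $C$ be the first clause of the refutation for which $T\cup\neg C_T$ is viable. There is one, because the empty clause qualifies. Observe that
$$
\text{every viable } U\supseteq T\cup\neg C_T \text{ is disjoint from } C. \tag{A.1}
$$
Indeed, a literal in $U\cap C$ would be live for $T$, so its negation would also lie in $U$. In particular $C\cap T=\emptyset$, and it remains to show that $|C_T|\ge w$.

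Suppose $|C_T|<w$. Let $Z$ consist of the Boolean variables of $C$ if $C$ is an axiom, and of the pivot of $C$ otherwise. We have $|T\cup\neg C_T|<2w$ and $|Z|\le d\le w$. So repeated use of Lemma A.2 gives a viable $U\supseteq T\cup\neg C_T$ that contains $z$ or $\bar z$ for each $z\in Z$.

If $C$ is an axiom, then (A.1) forces $\neg C\subseteq U$. This is impossible, since $\neg C$ is not viable.

Otherwise, $U$ contains the negation of the pivot literal $\ell$ of one premise $A$ of $C$. Since $A\subseteq C\cup\{\ell\}$, we have $T\cup\neg A_T\subseteq U$. Thus $T\cup\neg A_T$ is viable although $A$ precedes $C$, contradicting the choice of $C$. □

**Proof of Theorem 3.3.** We construct viable sets $T_0,\dots,T_w$ with $|T_i|\le i$, starting from $T_0=\emptyset$.

There are $2dn$ literals in all, and each clause in the nonempty set $W(T_i)$ has at least $w$ that are live for $T_i$. Hence some live literal $\ell$ occurs in at least a fraction $w/(2dn)$ of these clauses. Put $T_{i+1}=T_i\cup\{\ell\}$, which is viable.

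A literal that is live for $T_{i+1}$ is also live for $T_i$. So $W(T_{i+1})\subseteq W(T_i)$, and no clause of $W(T_{i+1})$ contains $\ell$. Applying Lemma A.3 to $T_w$, we obtain
$$
1\;\le\;|W(T_w)|\;\le\;R\Big(1-\frac{w}{2dn}\Big)^{w}\;\le\;R\exp\Big(-\frac{w^2}{2dn}\Big). \qquad\square
$$

### A.2 Proof of Theorems 3.1 and 3.2

It remains to check that the random instances are repairable and sparse.

**Lemma A.4.** *Let $n\ge4$. Under the hypothesis of Theorem 3.1 or of Theorem 3.2, every instance of the model is repairable.*

*Proof.* A vertex of degree 0 needs no change, and a vertex of degree 1 is repaired by arc-consistency. So let $X=\{u,v\}$ consist of adjacent vertices of degree 2 in $G[S]$. The edges of $G[S]$ that meet $X$ are $xu$, $uv$ and $vy$, where $x,y\in S\setminus X$ and possibly $x=y$. We must satisfy these three constraints while keeping the values of $x$ and $y$.

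Under strong 3-consistency, first give $u$ a value compatible with that of $x$. The values of $u$ and $y$ are then consistent, because either $y=x$ or $y$ is not adjacent to $u$. By 3-consistency they extend to $v$.

Under the hypothesis of Theorem 3.2, condition 3 of Definition 3.1 gives the required values if $x\ne y$. If $x=y$, cut the triangle open at $x$. The model draws relations independently of each other and of the graph, so it can also place these three relations, in the same order and directions, on a path with four distinct variables. Apply condition 3 to that path, giving both ends the value of $x$. □

**Lemma A.5.** *For every $c>0$ there is an $\alpha>0$ such that, almost surely, every set $S$ of at most $\alpha n$ vertices of $G(n,cn)$ satisfies $E(S)\le\frac{11}{10}|S|$.*

*Proof.* Put $K=e(ec)^{1.1}$, and choose $\alpha\in(0,1]$ with $ec\alpha\le1$ and $K\alpha^{0.1}\le\frac12$.

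Let $1\le r\le\alpha n$, $q=\lceil1.1r\rceil$ and $p=cn/\binom n2$. Any $q$ specified edges are all present with probability at most $p^q$, and $\binom r2p\le cr^2/n$. So the probability that some $r$ vertices span at least $q$ edges is at most
$$
\binom nr\binom{\binom r2}{q}p^q
\;\le\;\Big(\frac{en}{r}\Big)^r\Big(\frac{ecr}{n}\Big)^{q}
\;\le\;\Big(K\Big(\frac rn\Big)^{0.1}\Big)^r .
$$
The last expression is at most $2^{-r}$, and it tends to 0 for each fixed $r$. Its sum over $1\le r\le\alpha n$ therefore tends to 0. □

**Proof of Theorems 3.1 and 3.2.** Take $\alpha$ from Lemma A.5 and set $w=\lfloor\alpha n/72\rfloor$. For large $n$ we have $w\ge d$ and $w\ge\alpha n/100$. By Lemmas A.4 and A.5, the instance almost surely satisfies the hypotheses of Theorem 3.3. Its resolution complexity is then at least $\exp(\gamma n/d)$, where $\gamma=\alpha^2/20000$. □

## References

Atserias, A., & Dalmau, V. (2008). A combinatorial characterization of resolution width. *Journal of Computer and System Sciences, 74*(3), 323–334.

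Atserias, A., & Dalmau, V. (2022). Promise constraint satisfaction and width. In *Proceedings of SODA 2022*. arXiv:2107.05886.

Ben-Sasson, E., & Wigderson, A. (2001). Short proofs are narrow—resolution made simple. *Journal of the ACM, 48*(2), 149–169.

Chan, S. O., & Molloy, M. (2008). A dichotomy theorem for the resolution complexity of random constraint satisfaction problems. In *Proceedings of FOCS 2008*, pp. 634–643.

Chan, S. O., & Ng, H. T. (2025). How random CSPs fool hierarchies: II. In *Proceedings of STOC 2025*. ECCC TR25-026.

Clegg, M., Edmonds, J., & Impagliazzo, R. (1996). Using the Groebner basis algorithm to find proofs of unsatisfiability. In *Proceedings of STOC 1996*, pp. 174–183.

Conneryd, J., Ghannane, Y., & Pang, S. (2026). Lower bounds for CSP hierarchies through ideal reduction. In *Proceedings of SODA 2026*. arXiv:2511.17272.

Cranston, D. W., & West, D. B. (2017). An introduction to the discharging method via graph coloring. *Discrete Mathematics, 340*(4), 766–793.

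Gao, Y., & Culberson, J. (2007). Consistency and random constraint satisfaction models. *Journal of Artificial Intelligence Research, 28*, 517–557. arXiv:1110.2204.

Mitchell, D. G. (2002). Resolution complexity of random constraints. In *Proceedings of CP 2002*, LNCS 2470.

Molloy, M., & Salavatipour, M. R. (2003). The resolution complexity of random constraint satisfaction problems. In *Proceedings of FOCS 2003*, pp. 330–339.
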